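# Recovering the Wishart Law of High-Dimensional Residual Covariance Matrices under Selected and Nonlinear Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a multivariate regression with $n$ observations and a proportional number $p$ of responses. The mean vector of each response is only known to lie in a given closed set, such as a sparse linear model with unknown support or a bounded class of monotone or smooth functions. Let $h/n$ be the squared critical radius of this set, the usual bound on the least-squares risk for one response. For Gaussian errors with bounded covariance spectrum and $h=o(\sqrt n)$, we construct a randomized statistic that is within $o_p(1)$, in operator norm, of a normalized Wishart matrix with the true residual covariance and $n-o_p(n)$ degrees of freedom. No further condition on the design or the signal is needed. The same holds for Gaussian scale mixtures with any fixed scale law, under a leverage condition. The threshold is sharp: for $s$-sparse regression on a typical fixed Gaussian design with $d\ge n^4$ covariates, such a statistic exists if and only if $s\log d=o(\sqrt n)$. The general construction is not computationally efficient. For Gaussian errors and a random Gaussian design with known covariance, we give a polynomial-time estimator with an exact conditional Wishart law. For an isotropic random design with $(\log d)^3\le p\le n\le d$ and $s^2p\le d^{1-\epsilon}$, we show that the minimax operator-norm rate is $\min\{1,\sqrt{p/n}+s\sqrt{p\log d}/n\}$.

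## 1 Introduction

Suppose that $p$ responses are recorded on each of $n$ units, and write the data as
$$Y=M+E\in\mathbb R^{n\times p}. \tag{1}$$
The mean matrix $M$ is unknown. The rows of $E$ are
$$e_i=\sqrt{w_i}\,\Sigma^{1/2}z_i,\qquad z_i\sim\mathcal N_p(0,I_p), \tag{2}$$
where all the $z_i$ and the scales $w_i>0$ are independent. Gaussian errors correspond to $w_i\equiv1$. The target is the unstructured matrix $\Sigma$, mainly in the regime $p/n\to c\in(0,\infty)$.

If $M=XB$ and $B$ obeys a known linear restriction common to all responses, then the Gaussian residual cross-product is a Wishart matrix, and each constraint adds a degree of freedom. Karamikabir and Arashi (2026) use this to lower the aspect ratio at which nonlinear shrinkage (Ledoit and Wolf, 2020) operates. They leave two questions open. What happens to the shape of the residual covariance when the restriction is selected from the data? And can monotone, smooth or nonlinear constraints play the role of a linear restriction?

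Both questions concern models in which
$$\text{every column }f_j\text{ of }M\text{ lies in a known closed set }\mathcal F\subset\mathbb R^n. \tag{3}$$
In gene regulation, for example, each transcript depends on a few of many candidate regulators, and different transcripts depend on different ones. The active regulators together may span $\mathbb R^n$. No linear residual is then free of the mean.

Suppose each column is fitted with squared error of order $h$. The fitting errors of different responses can point in the same direction. Their Gram matrix, divided by $n$, can therefore have operator norm of order $ph/n$, which diverges. Results on extreme eigenvalues and principal components need a perturbation that vanishes.

**Definition.** The mean is *removable* over a sequence of parameter sets if there is a possibly randomized statistic $(\widehat S,m)$ with the following property. Along every parameter sequence there is a matrix $W$, on an extension of the probability space, such that
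$$mW\mid m\sim\mathrm{Wishart}_p(m,\Sigma),\qquad m/n\to_p1,\qquad \|\widehat S-W\|\to_p0. \tag{4}$$

One cannot take $W=E^\top E/n$, since an unknown intercept already hides a rank-one part of that matrix whose norm is of order one. Our main result is that the mean is removable when $h=o(\sqrt n)$, and that this condition cannot be weakened.

### 1.1 Related work

Three bodies of work bear on the problem.

The first concerns one response. Fan, Guo and Hao (2012) showed how spurious correlation biases the residual variance and proposed refitting on fresh data. Sun and Zhang (2012) obtained an efficient variance estimator when $s\log d=o(\sqrt n)$, and Verzelen and Gassiat (2018) gave minimax lower bounds for Gaussian designs. Our condition $h=o(\sqrt n)$ corresponds to the $o(n^{-1/4})$ nuisance rate familiar from semiparametric inference (Chernozhukov et al., 2018). There it serves a finite-dimensional target. Here it serves a matrix of order $n$ in operator norm.

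The second concerns many responses. Cai et al. (2013) and Chen et al. (2016) adjust for covariates equation by equation, and pass from entrywise bounds to matrix norms by assuming a sparse precision matrix. Solnon, Arlot and Bach (2012) estimate an unstructured noise covariance with relative error of order $p\sqrt{\log n/n}$. Tan, Romon and Bellec (2024) attain the oracle Frobenius rate for Gaussian designs with known covariance when $p=o(n)$ and $d=O(n)$. Their operator-norm bounds are those implied by the Frobenius norm. Karamikabir and Arashi (2026) propose a scale correction for one selected restriction shared by all responses. To our knowledge, neither (4) for general $\mathcal F$ nor the operator-norm minimax rate of Theorem 4 has been obtained before.

The third supplies our tools. Adding noise to separate selection from inference is due to Tian and Taylor (2018), Rasines and Young (2023) and Leiner et al. (2025). The independent split used there requires the error covariance, so we use an approximate version. We also use atomic norms (Chandrasekaran et al., 2012) and the idea of the Dantzig selector (Candès and Tao, 2007). The fixed-design lower bound adapts soft covering from information theory (Wyner, 1975; Cuff, 2013).

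### 1.2 Contributions

First, we prove that the mean is removable for every $\mathcal F$ with $h=o(\sqrt n)$, when the errors are Gaussian and $\|\Sigma\|$ is bounded. Under a leverage condition the result extends to (2) with no moment assumption (Theorem 1).

Second, we show that the threshold is exact for sparse regression on a typical fixed Gaussian design with many covariates. Beyond it, sparse means can imitate a common factor in the errors, which no correction of scale can repair (Theorem 2).

Third, for Gaussian errors and any $p$, we approximate $E^\top E/n$ to order $(p+h\sqrt p)/n$ in operator norm (Theorem 3).

Fourth, for a random Gaussian design with known covariance and Gaussian errors, we give a polynomial-time estimator with an exact post-selection law. In the isotropic case we determine the minimax rate and the threshold, over stated ranges of the dimensions. This threshold exceeds the fixed-design one by the factor $\sqrt{\log d}$ (Theorem 4).

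### 1.3 Organization and notation

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $g$ for a standard Gaussian vector. Constants $C$ may change from line to line. "With high probability" means with probability tending to one. Throughout, $v_0=p^{-1/2}(1,\dots,1)^\top$.

## 2 The restricted model and estimation

For $h>0$, let $\mathcal T$ be the closure of
$$\{a(f-f')/\sqrt h:\ f,f'\in\mathcal F,\ 0\le a\le1,\ a\|f-f'\|\le\sqrt h\}.$$
This is a symmetric subset of the unit ball. Put $|x|_*=\sup_{t\in\mathcal T}t^\top x$. We call $h$ a *complexity* of $\mathcal F$ if
$$h\ge\log(ep)\qquad\text{and}\qquad \mathbb E|g|_*\le\sqrt h. \tag{5}$$
Apart from the logarithm, this is the critical inequality of least-squares theory (Wainwright, 2019, Chapter 13). Standard entropy bounds (van de Geer, 2000) give the following complexities for arbitrary design points, up to an added $\log(ep)$.

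| Class of means | $h$ |
|---|---|
| Union of $K$ subspaces of dimension at most $s$ | $C(s+\log K)$ |
| $Xb$ with $b\in\mathbb R^d$ $s$-sparse | $Cs\log d$ |
| Monotone functions of one variable with values in $[0,1]$ | $Cn^{1/3}$ |
| Hölder ball of smoothness $\beta>k/2$ on $[0,1]^k$ | $Cn^{k/(2\beta+k)}$ |

For a matrix $A$ with $n$ columns, define the atomic norm
$$|u|_A=\inf\Big\{\sum_l|a_l|:\ u=\sum_la_lAt_l,\ t_l\in\mathcal T\Big\},$$
with value $\infty$ if there is no such representation. Write $|u|$ when $A=I_n$. From the definition of $\mathcal T$,
$$x\in\mathcal F-\mathcal F\quad\Longrightarrow\quad x/\max(\|x\|,\sqrt h)\in\mathcal T. \tag{6}$$

### 2.1 A projected residual scatter estimator

Let $D$ be the matrix of fitting errors. We cannot recover $D$, but we can locate its leading left singular directions. These have small atomic norm, and along such a direction $u$ the residuals carry the excess energy $\|D^\top u\|^2$. We find a matrix that reproduces this excess and project out its leading directions.

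For Gaussian errors take $\rho(x)=x^2/2$. For scale mixtures take Huber's loss, with $\rho'(x)=\max\{-2,\min(x,2)\}$. Below, $Z_1$ and $Z_2$ are independent standard Gaussian matrices generated by the statistician.

**Algorithm 1** (tuning parameter $T$).

1. Set $Y'=Y+T^{11}Z_1$. Let column $\hat f_j$ of $\widehat M$ minimize $\sum_i\rho\{T^{-11}(Y'_{ij}-f_i)\}$ over $f\in\mathcal F$.
2. For Gaussian errors set $\hat w_i=1$. Otherwise set $\hat w_i=p^{-1}\sum_j(Y'-\widehat M)_{ij}^2-T^{22}$. Retain the $N$ rows with $1/T\le\hat w_i\le T$. Let $A$ be the $N\times n$ matrix that selects these rows and divides row $i$ by $\sqrt{\hat w_i}$. Put $R=A(Y-\widehat M)$.
3. Set $R'=R+T^3Z_2$, $\hat\mu=\|R'\|_F/\sqrt N$ and $\mathcal U=\{u:\|u\|+n^{-1/4}|u|_A\le1\}$. Among the $N\times p$ matrices $D'$ whose columns have $|\cdot|_A\le r_n:=(h\sqrt n)^{1/4}$, let $\widetilde D$ minimize
$$J(D')=\sup_{u\in\mathcal U}\Big|\,\|R'^\top u\|-\big(\|D'^\top u\|^2+\hat\mu^2\|u\|^2\big)^{1/2}\Big|.$$
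4. Let $Q$ project onto the orthogonal complement of the left singular vectors of $\widetilde D$ whose singular values exceed $\sqrt n/T^2$. Return $m=\operatorname{rank}Q$ and $\widehat S=R^\top QR/m$, with $\widehat S=0$ if $m=0$.

The added noise is used only to choose $\widehat M$, $A$ and $Q$. The final scatter is computed from the original responses.

### 2.2 Fewer responses

When $p=o(n)$, no projection is needed. For an $n\times p$ matrix $R$ define the seminorm
$$\psi(R)=\max\Big\{\max_j\frac{|R_{\cdot j}|_*}{\sqrt h},\ \sup_{u\ne0}\frac{\|R^\top u\|}{\sqrt p\,\|u\|+\sqrt h\,|u|}\Big\}.$$
Let $\check M$ minimize $\psi(Y-M')$, to within an additive $1$, over the matrices $M'$ that satisfy (3). Put $\check S=(Y-\check M)^\top(Y-\check M)/n$.

### 2.3 Random designs

Now let $M=XB$, where each column of $B\in\mathbb R^{d\times p}$ has at most $s\ge1$ nonzero entries. The rows of $X$ are i.i.d. $\mathcal N_d(0,\Omega)$ and independent of $E$, with $\Omega$ known. Write
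$$L=\log d,\qquad \tau=\sqrt{pL},\qquad \omega_k=(\Omega^{-1})_{kk}.$$
For a block of rows and a set $H$ of covariates, let $Q_H$ project onto the orthogonal complement of the columns $X_H$ in that block.

**Algorithm 2** (block size $n_0\le n/10$; constants $A_0,A_1,A_2$).

1. Set aside five blocks of $n_0$ rows. On the first, compute each column of $\widehat B$ by minimizing $\|Y_{\cdot j}-Xb\|^2/(2n_0)+\lambda_0\|b\|_1$, where $\lambda_0=A_0\sqrt{L/n_0}$. Put $R=Y-X\widehat B$ and $H=\emptyset$.
2. Run two rounds, each on two fresh blocks, with thresholds $t_1=A_1\tau L/n_0$ and $t_2=A_2\tau/n_0$. On each block compute, for $k\notin H$,
$$\hat\delta_k=\omega_kR^\top Q_H\zeta_k/\|Q_H\zeta_k\|^2,$$
where $\zeta_k$ is column $k$ of $X\Omega^{-1}$. Let $U_k$ be the inner product of the two copies of $\hat\delta_k$. At the end of the round, add to $H$ every $k$ for which $U_k$ exceeds the threshold. Reset $H$ to $\emptyset$ if $|H|>n_0/2$.
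3. On the remaining rows, return $m=n-5n_0-|H|$ and $\widetilde S=R^\top Q_HR/m$.

Algorithm 2 runs in polynomial time and, for a given $n_0$, does not use $s$.

## 3 Asymptotic results

We work under the following conditions.

**Condition 1.** $p/n\to c\in(0,\infty)$.

**Condition 2.** $\|\Sigma\|\le\bar\sigma$ for a fixed $\bar\sigma>0$.

**Condition 3.** One of the following holds.

- (G) $w_i\equiv1$.
- (E) The $w_i$ are i.i.d. from a fixed unknown law on $(0,\infty)$, the shape is normalized by $\operatorname{tr}\Sigma=p$, and $\ell:=\sqrt h\,\sup_{t\in\mathcal T}\|t\|_\infty\to0$.

Condition 1 allows $p>n$, and Condition 2 allows singular $\Sigma$. Case (E) includes every multivariate $t$ law, the Cauchy law among them. In sparse regression, $\ell^2$ is $h$ times the largest leverage in any model with $2s$ covariates. For a typical standard Gaussian design with $d\ge n$, the condition $\ell\to0$ therefore follows from $s\log d=o(\sqrt n)$.

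**Theorem 1.** *Assume (1)–(3) and Conditions 1–3, and suppose that $\mathcal F$ has complexity $h=o(\sqrt n)$. There is a sequence $T_n\to\infty$, depending only on the sequence $(p,\mathcal F,h)$, for which Algorithm 1 satisfies (4). In particular, the mean is removable.*

By Weyl's inequality, the ordered eigenvalues of $\widehat S$ and $W$ agree uniformly up to $o_p(1)$, so fitting the mean creates no spurious spikes. If the spectral distribution of $\Sigma$ converges, that of $\widehat S$ converges in probability to the corresponding Marchenko–Pastur law at the full-sample ratio $c$. Polynomial approximation gives $\|\varphi(\widehat S)-\varphi(W)\|\to_p0$ for every fixed continuous shrinkage function $\varphi$.

**Remark 1.** Under (G), suppose that $\mathcal F$ is a union of subspaces as in the table, and that the mean also contains a known linear model leaving $n'\asymp n$ residual degrees of freedom. Projecting that model out increases neither the number nor the dimension of the subspaces. Theorem 1 then applies with $n'$ in place of $n$.

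**Remark 2.** The limiting spectral distribution alone is easier to recover. Under (G), columnwise least squares changes $E$ by $O_p(\sqrt{ph})$ in Frobenius norm, which preserves that distribution when $h=o(n)$. The content of Theorem 1 is the operator norm.

### 3.1 Sharpness of the threshold

**Theorem 2.** *Let the errors be Gaussian.*

*(i) Let $X$ be an $n\times d$ standard Gaussian matrix. Suppose that $0<\epsilon<1$, $s\log d\le n$ and $p^2s^3\le d^{1-\epsilon}$, and put $\eta=\epsilon s\log d/(10n)$. For each $X$ there is a prior on matrices $B$ with $s$ nonzero entries per column with the following property. Given $X$, the law of $Y$ under this prior and $\Sigma=I_p$, and the law of $Y$ under*
$$B=0,\qquad \Sigma=(1+\eta)I_p+p\eta^2v_0v_0^\top,$$
*are at a total variation distance whose mean over $X$ is at most $2d^{-\epsilon/4}+e^{-n/8}$.*

*(ii) Assume Conditions 1–2 and $d\ge n^4$. There are sets $\mathcal X_n$ of standard Gaussian probability tending to one such that, for fixed designs $X\in\mathcal X_n$, the $s$-sparse mean is removable if and only if $s\log d=o(\sqrt n)$.*

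*(iii) Assume Conditions 1–2. For a Hölder ball of smoothness $\beta$ observed on a regular grid in $[0,1]^k$, the mean is removable if $\beta>k/2$ and is not removable if $\beta<k/2$.*

In part (i), if $p\asymp n$ and $s\log d\gg\sqrt n$, the imitated factor has strength $p\eta^2\to\infty$. The data then show a dominant principal component, and no test can decide whether it belongs to the errors.

### 3.2 A finite-sample bound

**Theorem 3.** *Assume (1)–(3) and (5), with Gaussian errors and $\|\Sigma\|\le1$. There is an absolute constant $C$ such that, for all $n$ and $p$,*
$$\mathbb E\,\|\check S-E^\top E/n\|\le C\,\frac{p+h\sqrt p}{n}.$$

If $p=o(n)$ and $h=o(\sqrt n)$, the bound is $o(\sqrt{p/n})$, which is below the worst-case error of $E^\top E/n$ itself. Consistency needs only $p=o(n)$ and $h\sqrt p=o(n)$. Theorem 2(i) shows that the latter condition cannot be weakened in general, because $p\eta^2\asymp(h\sqrt p/n)^2$ there.

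### 3.3 Exact post-selection law and minimax optimality

**Theorem 4.** *In the model of Section 2.3, let the errors be Gaussian with $\|\Sigma\|\le1$, let $B$ be nonrandom, and suppose that $(\log d)^3\le p\le d$.*

*(i) Suppose that the eigenvalues of $\Omega$ lie in $[1/\kappa,\kappa]$. Conditionally on the five blocks,*
$$m\widetilde S\sim\mathrm{Wishart}_p(m,\Sigma+\Gamma),$$
*where $\Gamma\succeq0$ is determined by $B$, $\Omega$ and those blocks. There are constants $A_0,A_1,A_2,c_0,C$, depending only on $\kappa$, such that if $s\tau\le c_0n_0$, then with probability at least $1-C/d$,*
$$|H|\le Cs\tau,\qquad \|\Gamma\|\le Cs\tau/n_0.$$

*(ii) Let $\Omega=I_d$, $p\le n\le d$ and $s^2p\le d^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$. For large $n$, with constants depending only on $\epsilon$,*
$$\inf_{\widehat\Sigma}\ \sup_{B,\Sigma}\ \mathbb E\|\widehat\Sigma-\Sigma\|\asymp\min\Big\{1,\ \sqrt{\frac pn}+\frac{s\sqrt{p\log d}}{n}\Big\}.$$

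*(iii) Let $\Omega=I_d$ and $d\ge n^3$, and assume Condition 1. The mean is removable if and only if $s\sqrt{\log d}=o(\sqrt n)$, and Algorithm 2 with a suitable $n_0$ then removes it.*

Theorems 2(ii) and 4(iii) concern the same distribution of designs. When both apply and $\sqrt n/\log d\ll s\ll\sqrt{n/\log d}$, the mean is removable if $B$ is fixed before $X$ is drawn. It is not removable uniformly in $B$ for the realized $X$.

## 4 Discussion

A restriction on the mean need not be linear, and its active constraints need not be known, for it to return almost all $n$ degrees of freedom to the residual covariance. Under our conditions it is enough that its critical radius $\sqrt{h/n}$ is $o(n^{-1/4})$.

Algorithm 1 is an existence proof. It involves nonconvex optimization, its constants are far from practical, and we report no numerical study. We do not know which fixed designs admit a polynomial-time version. The sparse lower bounds at the threshold use many more covariates than observations, so a design of full column rank may tolerate larger $s$. For a Gaussian design with unknown covariance, Theorems 3 and 4 determine the minimax rate only up to a factor $\sqrt{\log d}$.

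# Appendix

## Preliminaries

We use four standard facts.

**(P1) Matrix deviation.** Let $Z$ be an $N\times p$ standard Gaussian matrix, $K$ a $p\times p$ matrix and $\mathcal U\subset\mathbb R^N$ a bounded set. Then
$$\mathbb E\sup_{u\in\mathcal U}\big|\|KZ^\top u\|-\|K\|_F\|u\|\big|\le C\|K\|\,\mathbb E\sup_{u\in\mathcal U}|g^\top u|.$$
This is Theorem 11.1.5 of Vershynin (2018) for the seminorm $\|K\cdot\|$, combined with $\big|\mathbb E\|Kg\|-\|K\|_F\big|\le\|K\|$.

**(P2) Operator norm.** A matrix with at most $n$ independent centered Gaussian rows in $\mathbb R^p$, each with covariance at most $b^2I_p$, has norm at most $Cb(\sqrt n+\sqrt p)$ with probability at least $1-2e^{-n}$.

**(P3) Concentration.** A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by $Cb\sqrt h$ with probability at most $e^{-2h}$. The same holds for a convex $b$-Lipschitz function of independent variables in $[-2,2]$ (Boucheron, Lugosi and Massart, 2013, Theorems 5.6 and 6.10).

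**(P4) Splitting.** Let $V$ have independent rows with laws $\mathcal N_p(0,\Sigma_i)$, and let $V'=V+\sigma Z$, with $Z$ an independent standard Gaussian matrix. Put $F=\mathbb E(V\mid V')$, and let $F^\circ$ be an independent copy of $F$. Gaussian regression shows that $V-F$ is independent of $V'$. Hence $V-F+F^\circ$ has the law of $V$ and is independent of $V'$. The rows of $F$ are independent and centered Gaussian, with covariances
$$\Sigma_i^2(\Sigma_i+\sigma^2I_p)^{-1}\preceq(\|\Sigma_i\|/\sigma)^2I_p.$$

We also need a criterion for non-removability. Under (4) and Condition 2, $v_0^\top\widehat Sv_0-v_0^\top\Sigma v_0\to_p0$ along every parameter sequence, and hence uniformly. This gives the following.

**(P5)** Suppose that two priors give laws of the data whose total variation distance tends to zero, while their values of $v_0^\top\Sigma v_0$ stay a fixed distance apart. Then the mean is not removable. It suffices that this happens along a subsequence.

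## Proof of Theorem 1

*Step 0 (reduction to fixed $T$).* Fix an integer $T\ge T_0$, where $T_0$ depends only on $c$. Consider all parameters with $\|\Sigma\|\le T$ and $\pi_T:=\mathbb P(2/T\le w_1\le T/2)\ge1/2$. We construct $W$ with the conditional Wishart law in (4) such that, with high probability and uniformly over this class,
$$m/n\ge\pi_T-1/T,\qquad\|\widehat S-W\|\le1/T. \tag{7}$$
A diagonal argument then gives $T_n\to\infty$ for which (7) still holds with high probability. Any fixed $\bar\sigma$ and scale law belong to the class for large $T$, and $\pi_T\to1$, so (4) follows.

Below, $C$ depends only on $c$. The symbols $o$ and $o_p$ refer to fixed $T$ and are uniform over the class.

*Step 1 (the pilot fit).* Fix $j$ and let $\xi$ be column $j$ of $T^{-11}(Y'-M)$. Its entries are i.i.d. and symmetric. Put $\chi_i=1$ under (G) and $\chi_i=1\{|\xi_i|\le1\}$ under (E). We claim that for an absolute constant $C_1\ge1$ and large $n$, with probability at least $1-2e^{-2h}$,
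$$|\rho'(\xi)|_*\le C_1\sqrt h,\qquad \sum_i\chi_it_i^2\ge\tfrac18\quad\text{for all unit vectors }t\in\mathcal T. \tag{8}$$

Under (G), the entries of $\xi$ are Gaussian with variance at most $2$, so (8) follows from (5) and (P3).

Under (E), the variables $\rho'(\xi_i)$ are symmetric and bounded by $2$. The contraction principle and the comparison of Rademacher with Gaussian averages (Ledoux and Talagrand, 1991, Chapter 4) give $\mathbb E|\rho'(\xi)|_*\le C\sqrt h$. Then (P3) gives the first inequality.

For the second, note that $\mathbb E\chi_i\ge\frac12\mathbb P\{|\mathcal N(0,2)|\le1\}\ge\frac14$. The map $x\mapsto x^2$ is $2\ell/\sqrt h$-Lipschitz on the range of the coordinates of $\mathcal T$. Symmetrization, contraction and (5) therefore give
$$\mathbb E\sup_{t\in\mathcal T}\Big|\sum_i(\chi_i-\mathbb E\chi_i)t_i^2\Big|\le C\ell.$$
This supremum is convex and $\ell/\sqrt h$-Lipschitz in $\chi$. By (P3) it is at most $C\ell=o(1)$ with probability at least $1-e^{-2h}$. This proves (8).

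Put $a=17C_1\sqrt h$. Under (E), $a\|t\|_\infty\le17C_1\ell\le1$ on $\mathcal T$ for large $n$, and $\rho$ is quadratic on $[-2,2]$. In both cases, every unit vector $t\in\mathcal T$ thus satisfies
$$\sum_i\{\rho(\xi_i-at_i)-\rho(\xi_i)\}\ge-a\,t^\top\rho'(\xi)+\frac{a^2}2\sum_i\chi_it_i^2\ge-aC_1\sqrt h+\frac{a^2}{16}>0.$$
Suppose that $\|\hat f_j-f_j\|>T^{11}a$. By (6), the direction of $\hat f_j-f_j$ lies in $\mathcal T$. Convexity then makes the loss at $\hat f_j$ larger than the loss at $f_j$, a contradiction.

Since $2pe^{-2h}\to0$, with high probability every column of $M-\widehat M$ lies in $T^{11}a\,\mathcal T$. Put $D=A(M-\widehat M)$. We have $\sqrt h\ll r_n\ll n^{1/4}$ and $\|A\|\le\sqrt T$. Hence $D$ is feasible in line 3 of Algorithm 1, and
$$\|D\|_F^2,\ \|\widetilde D\|_F^2\le Tpr_n^2=o(n^{3/2}). \tag{9}$$

*Step 2 (the weights).* Under (E), Step 1 bounds all entries of $M-\widehat M$ by $CT^{11}\ell=o(1)$. Given $w$, row $i$ of $Y'-M$ is Gaussian, with a covariance of trace $p(w_i+T^{22})$ and norm at most $T(w_i+T^{22})$. Gaussian concentration gives, uniformly in $i$,
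$$\hat w_i+T^{22}=(w_i+T^{22})\{1+o_p(1)\}.$$
With high probability, all rows with $2/T\le w_i\le T/2$ are therefore retained, and all retained rows have $w_i\le2T$. Let $\Lambda=\operatorname{diag}(\sqrt{w_i/\hat w_i})$, indexed by the retained rows. Then
$$N/n\ge\pi_T-o_p(1),\qquad\|\Lambda-I_N\|=o_p(1). \tag{10}$$
Under (G) these statements are trivial.

*Step 3 (two couplings).* Let $\mathcal G=\sigma(w,Y')$. The objects $A$, $D$, $\Lambda$ and $\mathcal U$ are $\mathcal G$-measurable. Apply (P4), given $w$, with $V=E$ and $\sigma=T^{11}$, to obtain $F_1$ and $F_1^\circ$. Define
$$G=\Lambda^{-1}A(E-F_1+F_1^\circ).$$
The matrix $\Lambda^{-1}A$ divides retained row $i$ by $\sqrt{w_i}$. So, given $\mathcal G$, the rows of $G$ are i.i.d. $\mathcal N_p(0,\Sigma)$. Moreover,
$$R-D-G=(\Lambda-I_N)G+A(F_1-F_1^\circ).$$
Apply (P2) to $G$ and to the rows of $F_1$ and $F_1^\circ$ with $w_i\le2T$. With high probability,
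$$\|R-D-G\|\le\{o(1)+CT^{1/2+2-11}\}\sqrt n\le T^{-8}\sqrt n. \tag{11}$$

Next apply (P4), given $\mathcal G$, with $V=A(E-F_1)$ and $\sigma=T^3$, to obtain $F_2$ and $F_2^\circ$. Given $\mathcal G$, the matrix $R'$ is a translate of $V+T^3Z_2$, and $F_1^\circ$ is independent of $(V,Z_2,F_2^\circ)$. Hence
$$G^\circ=\Lambda^{-1}(V-F_2+F_2^\circ+AF_1^\circ)=G-\Lambda^{-1}(F_2-F_2^\circ)$$
has i.i.d. $\mathcal N_p(0,\Sigma)$ rows given $(\mathcal G,R')$. With high probability the row covariances of $V$ have norm at most $2T$, so (P2) gives
$$\|G-G^\circ\|\le CT^{-2}\sqrt n. \tag{12}$$
The projection $Q$ is determined by $(\mathcal G,R')$. Therefore $W=G^{\circ\top}QG^\circ/m$ has exactly the conditional Wishart law required in (4).

*Step 4 (the excess energy).* Put $G'=G+T^3Z_2$. Given $\mathcal G$, its rows are i.i.d. $\mathcal N_p(0,\Psi)$ with $\Psi=\Sigma+T^6I_p$. Let $\mu=(\operatorname{tr}\Psi)^{1/2}$. The entries of $A^\top g$ are independent with variance at most $T$, so (5) gives
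$$\mathbb E_g\sup_{u\in\mathcal U}|g^\top u|\le n^{1/4}\,\mathbb E_g|A^\top g|_*\le n^{1/4}\sqrt{Th}=o(\sqrt n).$$
Let $P$ project onto the right singular vectors of $D$ whose singular values exceed $n^{3/8}$. By (9), $\operatorname{rank}P=o(n)$. Apply (P1), given $\mathcal G$, with $K=\Psi^{1/2}$ and with $K=P\Psi^{1/2}$. Uniformly on $\mathcal U$,
$$\|G'^\top u\|=\mu\|u\|+o_p(\sqrt n),\qquad\|PG'^\top u\|=o_p(\sqrt n),\qquad\|(I_p-P)D^\top u\|\le n^{3/8}.$$
Up to $o_p(\sqrt n)$, the vector $(D+G')^\top u$ is thus the orthogonal sum of $PD^\top u$ and $(I_p-P)G'^\top u$. Consequently
$$\|(D+G')^\top u\|=\big(\|D^\top u\|^2+\mu^2\|u\|^2\big)^{1/2}+o_p(\sqrt n).$$

By (11), $\|R'-D-G'\|\le T^{-8}\sqrt n$. Together with (9) and (10), this gives $|\hat\mu-\mu|\le T^{-8}\sqrt n+o_p(\sqrt n)$. With high probability, therefore,
$$J(\widetilde D)\le J(D)\le3T^{-8}\sqrt n,\qquad\hat\mu\le CT^3\sqrt n.$$

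For $u\in\mathcal U$ write $x=\|D^\top u\|$, $y=\|\widetilde D^\top u\|$, $b=\hat\mu\|u\|$ and $\varepsilon=6T^{-8}\sqrt n$. We have shown that $(x^2+b^2)^{1/2}\le(y^2+b^2)^{1/2}+\varepsilon$. Squaring gives $x^2\le(y+\varepsilon)^2+2\varepsilon b$, so $x\le y+CT^{-5/2}\sqrt n$. Put $\lambda=n/T^4$. For $T\ge T_0$, homogeneity yields
$$\|D^\top u\|\le\|\widetilde D^\top u\|+\sqrt\lambda\,\big(\|u\|+n^{-1/4}|u|_A\big)\qquad\text{for all }u. \tag{13}$$

*Step 5 (the projection removes $D$).* Inequality (13) is useful only for vectors of small atomic norm, and $QDv$ need not be one. We test it on a ridge residual instead.

Fix a unit vector $v\in\mathbb R^p$. Let $z$ minimize $\|Dv-\widetilde Dz\|^2+\lambda\|z\|^2$, and put $u=Dv-\widetilde Dz$. The normal equation is $\widetilde D^\top u=\lambda z$, so
$$q:=\|u\|^2+\lambda\|z\|^2=u^\top Dv\le\|D^\top u\|.$$
The columns of $D$ and $\widetilde D$ have atomic norm at most $r_n=o(n^{1/4})$. For large $n$, therefore,
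$$n^{-1/4}|u|_A\le n^{-1/4}r_n\sqrt p\,(1+\|z\|)\le\sqrt\lambda\,(1+\|z\|).$$
Substituting in (13),
$$q\le\lambda\|z\|+\sqrt\lambda\,\|u\|+\lambda(1+\|z\|)\le\lambda+3\sqrt{\lambda q}.$$
Hence $q\le16\lambda$. By the definition of $Q$, $\|Q\widetilde D\|\le\sqrt\lambda$, so
$$\|QDv\|\le\|u\|+\sqrt\lambda\,\|z\|\le8\sqrt\lambda.$$
Since $v$ was arbitrary, $\|QD\|\le8T^{-2}\sqrt n$.

*Step 6 (conclusion).* By (9), $N-m\le\|\widetilde D\|_F^2/\lambda=o(\sqrt n)$. With (10), this proves the first half of (7). Step 5, (11) and (12) give $\|QR-QG^\circ\|\le CT^{-2}\sqrt n$, and (P2) gives $\|G^\circ\|\le C\sqrt{Tn}$. Hence $\|\widehat S-W\|\le CT^{-3/2}\le1/T$. ∎

## Proof of Theorem 2

(i) Put $a^2=\eta/s$. Split the columns $x_k$ of $X$ into $s$ bins of size $d_1=\lfloor d/s\rfloor$, ignoring any remainder. Draw $u\sim\mathcal N_n(0,a^2I_n)$ independently of $X$, and let $l_u(x)=\exp(u^\top x-\|u\|^2/2)$. Independently for each response $j$ and each bin, choose an index $k$ in the bin with probability proportional to $l_u(x_k)$, and set $B_{kj}=a$. All other entries of $B$ are zero.

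Let $\nu_b$ be the law of the vector $ax_k$ chosen from bin $b$, given $(X,u)$. Let $\phi$ be the standard Gaussian density on $\mathbb R^n$, and let $\nu=\mathcal N_n(au,a^2I_n)$. For fixed $u$, the function
$$\hat q(y)=\frac1{d_1}\sum_{k\in\text{bin }b}l_u(x_k)\,\phi(y-ax_k)$$
has expectation $q(y)$ over $X$, where $q$ is the density of $\nu*\phi=\mathcal N_n(au,(1+a^2)I_n)$. The density of $\nu_b*\phi$ is $\hat q/\int\hat q$, so $\mathrm{TV}(\nu_b*\phi,\nu*\phi)\le\|\hat q-q\|_1$. By Cauchy–Schwarz,
$$\big(\mathbb E_X\|\hat q-q\|_1\big)^2\le\int\frac{\operatorname{Var}\hat q(y)}{q(y)}\,dy\le\frac1{d_1}\,\mathbb E_x\Big[l_u(x)^2\int\frac{\phi(y-ax)^2}{q(y)}\,dy\Big].$$
The inner integral equals
$$\Big(\frac{1+a^2}{\sqrt{1+2a^2}}\Big)^n\exp\Big(\frac{a^2\|x-u\|^2}{1+2a^2}\Big).$$
Since $l_u(x)^2\phi(x)=e^{\|u\|^2}\phi(x-2u)$, the expectation over $x$ equals $(1+a^2)^n\exp\{(1+a^2)\|u\|^2\}$. If $\|u\|^2\le2na^2$, this is at most $e^{5na^2}=d^{\epsilon/2}$. That event fails with probability at most $e^{-n/8}$.

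Given $(X,u)$, the columns of $Y$ are i.i.d. with law $\nu_1*\cdots*\nu_s*\phi$. Replace the $\nu_b$ by $\nu$ one at a time in each column. Convolution contracts total variation, so the expected total cost is at most
$$ps\,(2s\,d^{\epsilon/2-1})^{1/2}+e^{-n/8}\le2d^{-\epsilon/4}+e^{-n/8}.$$
After the replacements, the columns are i.i.d. $\mathcal N_n(sau,(1+\eta)I_n)$ given $u$. Integrating over $u$ makes the rows i.i.d. centered Gaussian with covariance $(1+\eta)I_p+p\eta^2v_0v_0^\top$.

(ii) Sufficiency is Theorem 1. For necessity, pass to a subsequence on which $s\log d/\sqrt n$ is bounded away from zero. If $\log d>\sqrt n$, use only the first $\lfloor e^{\sqrt n}\rfloor$ covariates. Then reduce $s$, if necessary, so that $s\log d\asymp\sqrt n$. Now $p^2s^3\le Cn^{7/2}\le d^{9/10}$ and $p\eta^2\asymp1$.

By (i) and Markov's inequality, the total variation distance tends to zero uniformly on sets $\mathcal X_n$ of probability tending to one. Multiply $Y$ by a constant to meet Condition 2, and apply (P5).

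(iii) If $\beta>k/2$, then $h=Cn^{k/(2\beta+k)}=o(\sqrt n)$ and Theorem 1 applies. For the converse, disjoint bump functions show that $\mathcal F$ contains a cube centered at zero with side of order $n^{-\beta/k}$. If $\beta<k/2$, the columns of $M=gv_0^\top$ lie in this cube with high probability. Set $M=0$ on the complementary event. This prior with $\Sigma=I_p$ is within $o(1)$ in total variation of $M=0$ with $\Sigma=I_p+v_0v_0^\top$. Rescale and apply (P5). ∎

## Proof of Theorem 3

By (5) and Gaussian concentration,
$$\mathbb E\max_j|E_{\cdot j}|_*\le\sqrt h+\sqrt{2\log p}\le3\sqrt h.$$
The set $\{u:\sqrt p\|u\|+\sqrt h|u|\le1\}$ has radius at most $p^{-1/2}$, and $\mathbb E\sup|g^\top u|\le1$ on it. Hence (P1) gives $\mathbb E\psi(E)\le C$. Since $\psi(E)$ is a $1$-Lipschitz function of a standard Gaussian matrix, $\mathbb E\psi(E)^2\le C$ as well.

Put $D=M-\check M$ and $b=2\psi(E)+1$, so that $\psi(D)\le b$. If a column $x$ of $D$ has $\|x\|\ge\sqrt h$, then (6) gives $\|x\|\le|x|_*\le b\sqrt h$. By (6) again, every column has $|x|\le b\sqrt h$. Thus $|Dv|\le b\sqrt{hp}$ for every unit vector $v$. Taking $u=Dv$ in the definition of $\psi$,
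$$\max\{\|D^\top Dv\|,\ \|E^\top Dv\|\}\le b\sqrt p\,\|Dv\|+b^2h\sqrt p.$$
Since $\|Dv\|^2\le\|D^\top Dv\|$, it follows that $\|Dv\|^2\le b^2(p+2h\sqrt p)$. Both $\|D^\top D\|$ and $\|E^\top D\|$ are therefore at most $Cb^2(p+h\sqrt p)$. The result follows from
$$n\check S-E^\top E=D^\top D+E^\top D+D^\top E.\qquad∎$$

## Proof of Theorem 4

Let $\Delta=B-\widehat B$, with rows $\delta_k^\top$. In Steps 1–4, constants depend only on $\kappa$. They are chosen in the order $A_0,A_1,A_2,c_0$, with $c_0\le1$. Note that $\tau\ge L^2$.

*Step 1 (the exact law).* Condition on $\widehat B$ and $H$. A fresh residual row $\Delta^\top x+e$ is a linear function of $x_H$ plus an independent Gaussian vector $r$. The covariance of $r$ is $\Psi_H=\Sigma+\Gamma_H$, where
$$\Gamma_H=\Delta_{H^c}^\top\operatorname{Cov}(x_{H^c}\mid x_H)\,\Delta_{H^c}\preceq\kappa\,\Delta_{H^c}^\top\Delta_{H^c}.$$
The projection $Q_H$ annihilates the linear part and is independent of the vectors $r$. This gives the Wishart law, with $\Gamma=\Gamma_H$.

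*Step 2 (the lasso).* This step is standard (Bickel, Ritov and Tsybakov, 2009). With probability at least $1-C/d$, the following hold on the first block:

- every entry of $X^\top E/n_0$ is at most $\lambda_0/2$ in absolute value;
- $\|X_S\|^2\le Cn_0$ whenever $|S|\le n_0/L$;
- $\|Xb\|/\sqrt{n_0}\ge\|\Omega^{1/2}b\|/4-9\sqrt{\kappa L/n_0}\,\|b\|_1$ for all $b$ (Raskutti, Wainwright and Yu, 2010, Theorem 1).

For a column $b$ of $\Delta$, the basic inequality gives $\|b\|_1\le4\sqrt s\|b\|$ and $\|Xb\|^2/n_0\le3\lambda_0\sqrt s\|b\|$. Since $sL\le c_0n_0$, it follows that $\|b\|^2+\|Xb\|^2/n_0\le Cs\lambda_0^2$.

Let $S$ be a subset of the fitted support with $|S|\le n_0/L$. The optimality conditions give
$$|S|\lambda_0^2/4\le\|X_S^\top Xb\|^2/n_0^2\le Cs\lambda_0^2.$$
For small $c_0$, this forces the whole fitted support to have size at most $Cs$. Thus each column of $\Delta$ has at most $Cs$ nonzero entries, and
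$$\|\Delta\|_F^2\le Cs\tau^2/n_0,\qquad\operatorname{tr}\Gamma_H\le C\tau. \tag{14}$$
For any $v$, Cauchy–Schwarz gives $(\delta_k^\top v)^2\le\|\delta_k\|^2\sum_{j:\Delta_{kj}\ne0}v_j^2$. Summing over $k\notin H$,
$$\|\Gamma_H\|\le Cs\max_{k\notin H}\|\delta_k\|^2. \tag{15}$$

*Step 3 (one round).* For $k\notin H$, the variable $\zeta=(\Omega^{-1}x)_k$ is independent of $x_H$. It has variance $\omega_k$, and $\operatorname{Cov}(r,\zeta)=\delta_k$. Hence $r=\zeta\delta_k/\omega_k+r'$, where $r'$ is independent of $(x_H,\zeta)$ and has covariance $\Psi'\preceq\Psi_H$. On each block, therefore,
$$\hat\delta_k=\delta_k+\frac{\omega_k}{\|Q_H\zeta_k\|}\Psi'^{1/2}g,\qquad\|Q_H\zeta_k\|^2\sim\omega_k\chi^2_{n_0-|H|},$$
with $g$ independent of the denominator.

Put $b_H=\|\Psi_H\|_F\sqrt L+\|\Psi_H\|L$. Apply the Gaussian tail bound to the linear terms of $U_k$ and Bernstein's inequality to its bilinear term. With probability at least $1-C/d$, for all $k\notin H$,
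$$\big|U_k-\|\delta_k\|^2\big|\le\tfrac12\|\delta_k\|^2+C_2b_H/n_0.$$
Suppose that the threshold $t$ is at least $2C_2b_H/n_0$. Then selected rows have $\|\delta_k\|^2\ge t/3$, and unselected rows have $\|\delta_k\|^2\le3t$.

*Step 4 (two rounds).* In the first round, (14) gives $b_\emptyset\le C\tau L$, so $t_1$ is large enough for a suitable $A_1$. By (15), the resulting set has $\|\Gamma_H\|\le Cst_1\le CL$. With (14), this gives $\|\Gamma_H\|_F\le C\sqrt{\tau L}$.

In the second round, therefore,
$$b_H\le C(\tau+L\sqrt\tau+L^2)\le C\tau,$$
and $t_2$ is large enough for a suitable $A_2$. Now (15) gives $\|\Gamma\|\le Cs\tau/n_0$. After either round,
$$|H|\le3\|\Delta\|_F^2/\min(t_1,t_2)\le Cs\tau\le n_0/2,$$
so no reset occurs. This proves (i).

For the upper bound in (ii), take $n_0=\lfloor n/10\rfloor$. If $s\tau>c_0n_0$, use the zero estimator. Otherwise truncate the eigenvalues of $\widetilde S$ at $1$. This at most doubles the error and bounds it by $1$. Part (i) and the usual Wishart bound then give risk at most $C(\sqrt{p/n}+s\tau/n+1/d)$.

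For sufficiency in (iii), choose $n_0$ with $s\tau\ll n_0\ll n$. Write $m\widetilde S=(\Sigma+\Gamma)^{1/2}Z^\top Z(\Sigma+\Gamma)^{1/2}$, with $Z$ an $m\times p$ standard Gaussian matrix, and put $mW=\Sigma^{1/2}Z^\top Z\Sigma^{1/2}$. Since $\|(\Sigma+\Gamma)^{1/2}-\Sigma^{1/2}\|\le\|\Gamma\|^{1/2}\to_p0$, (4) holds.

*Step 5 (a prior for the lower bound).* The term $\sqrt{p/n}$ is the known lower bound when $B=0$ (see Ma and Wu, 2015). For the other term we may assume $s\tau\le n$, replacing $s$ by $\lfloor n/\tau\rfloor$ otherwise. Put
$$\alpha=\epsilon/8,\qquad t=\lfloor\tau/2\rfloor,\qquad K=\lfloor sp/(2t)\rfloor.$$
For large $n$, we have $1\le t\le p/2$ and $sp/(4t)\le K\le s\sqrt p$. Split the covariates into $K$ bins of size $d_1=\lfloor d/K\rfloor$.

For $k=1,\dots,K$, choose $S_k$ uniformly among the $t$-subsets of those responses that have been used fewer than $s$ times. At least $p/2$ responses are always available. Place $b_k=\sqrt{\alpha/n}\,1_{S_k}$ in a uniformly chosen row of $B$ in bin $k$. All other rows are zero. Set
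$$\Gamma_k=\sum_{l\le k}b_lb_l^\top,\qquad\Sigma=I_p-\Gamma_K.$$
Each $\Gamma_k$ has nonnegative entries and row sums at most $\alpha st/n\le1/2$. So $(B,\Sigma)$ belongs to the model, and
$$1-v_0^\top\Sigma v_0=\frac{K\alpha t^2}{np}\ge\frac{\alpha st}{4n}. \tag{16}$$

*Step 6 (the prior is undetectable).* Let $\mathbb P_1$ be the resulting law of $(X,Y)$, and let $\mathbb P_0$ be the law under $B=0$ and $\Sigma=I_p$. Under both, $Y$ is standard Gaussian. Reveal $Y$ first and then the bins in order.

At stage $k$, condition also on the prior's choices at earlier stages. By convexity, this can only increase the corresponding term in the chain rule for Kullback–Leibler divergence. The law of the data revealed so far does not depend on the choices at stage $k$, so these keep their prior distribution.

Let $x_{(l)}$ be the active covariate in bin $l$, and put $\Theta=(I_p-\Gamma_{k-1})^{-1}$. The vector $r=y-\sum_{l<k}x_{(l)}b_l$ has law $\mathcal N_p(0,\Theta^{-1})$. Given $y$ and the earlier bins,
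$$x_{(k)}\sim\mathcal N(b_k^\top\Theta r,\ 1-b_k^\top\Theta b_k),$$
and the other covariates in bin $k$ are independent standard Gaussian.

Consider two independent choices at stage $k$, with vectors $b,b'$ and supports $S,S'$. Integrate the product of their likelihood ratios over the rows $r$ and an independent standard Gaussian bin. The result is $1$ if the two positions in the bin differ. If they agree, a Gaussian integral gives $(1-b^\top\Theta b')^{-n}$. Since $0\le b^\top\Theta b'\le2\alpha t/n\le1/2$, the expected $\chi^2$ divergence at stage $k$ is at most
$$d_1^{-1}\,\mathbb E\exp\big(2\alpha\,1_{S'}^\top\Theta1_S\big).$$

By the Neumann series, $\theta=\Theta1_S$ has entries in $[0,2]$ and sum at most $2t$. For convex functions of the sum, sampling without replacement is dominated by sampling with replacement (Hoeffding, 1963, Theorem 4). Hence, given $S$,
$$\mathbb E\exp\Big(2\alpha\sum_{j\in S'}\theta_j\Big)\le\Big\{1+\frac2p\sum_j(e^{2\alpha\theta_j}-1)\Big\}^t\le e^{16\alpha t^2/p}\le d^{4\alpha}.$$
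Summing over the stages,
$$\mathrm{KL}(\mathbb P_1\,\|\,\mathbb P_0)\le2K^2d^{4\alpha-1}\le2d^{-\epsilon/2}\to0.$$
With (16), Pinsker's inequality and Le Cam's two-hypothesis argument complete the proof of (ii).

Finally, suppose in (iii) that $s\sqrt{\log d}/\sqrt n$ is bounded away from zero along a subsequence. Reduce $s$ so that $s\tau\asymp n$ and $s\tau\le n$. Then $s^2p\le n^2\le d^{2/3}$, so Steps 5 and 6 apply with $\epsilon=1/3$. The gap in (16) is bounded away from zero, and (P5) shows that the mean is not removable. ∎
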